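\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[textwidth=5.64in,textheight=9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{A\hspace{-1.4mm}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\muM}{\widehat{\mu}}

\title{\Large\textsc{A Short Proof of the Near-Optimal Regret of RMM-UCB
for Heavy-Tailed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper confidence bound (UCB) algorithms for heavy-tailed bandits usually take
moment parameters as inputs. For symmetric rewards, the resampled
median-of-means policy (RMM-UCB) of Tam\'as, Szentp\'eteri and Cs\'aji has
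near-optimal regret without them. In this paper, we give a short,
self-contained proof of their regret theorem, with the stated constants. The key
idea is to examine the underlying test at a single point, the optimal mean, so
that no formula for the confidence bound is needed. Two elementary inequalities
then control the optimal and the suboptimal arms. The argument accounts for the
random sample sizes, and it saves a logarithmic factor in the moment-dependent
term.
\end{abstract}

\section{Introduction}

This paper concerns {\em stochastic multi-armed bandits} whose rewards may have
infinite variance. A standard way to balance exploration and exploitation is to
pull the arm with the largest {\em upper confidence bound} (UCB), as in
\citep{auer}. \citet{bubeck} extended this approach to rewards whose moment of
order $1+a$ is at most $M$, where $a$ and $M$ are known, and showed that the
worst-case regret is at least of order $n^{1/(1+a)}$.

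\citet{genalti} proved that the same guarantees are impossible for unknown $a$
and $M$, unless further assumptions are made. {\em Symmetry} is one such
assumption. \citet{khorasani} used it to build a parameter-free policy from
random subsamples, which they analyzed for light tails. \citet{tamasB} covered
heavy tails with their RMM-UCB policy, which is based on the {\em resampled
median-of-means} (RMM) method \citep{tamasA}. Recently, \citet{do} obtained
logarithmic regret under a condition weaker than symmetry. Their result concerns
a different, trimmed-mean policy, so it does not bound the regret of RMM-UCB.

\subsection{The Bandit Model}

There are $K\ge2$ arms, indexed by $[K]\doteq\{1,\dots,K\}$. Arm $i$ has reward
distribution $\nu_i$ with mean $\mu_i$, and $\Delta_i\doteq\mu_1-\mu_i>0$ for
$i\ge2$. We draw in advance a table $\CX=(X_{i,h})$ of independent rewards, where
$X_{i,h}\sim\nu_i$ is paid at the $h$th pull of arm $i$. Let $I_t$ be the arm
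pulled in round $t$, and let $T_i(t)$ count the pulls of arm $i$ in the first $t$
rounds. The {\em regret} $R_n$ is $n\mu_1$ minus the expected total reward of $n$
rounds. For every policy \citep[Lemma 4.5]{lattimore},
\begin{equation}\label{eq:decomp}
R_n=\sum_{i=2}^K\Delta_i\,\EE[T_i(n)].
\end{equation}

\subsection{The Original Analysis}

The only earlier regret analysis of RMM-UCB that we know is that of
\citet{tamasB}; our comparisons refer to its arXiv version. It imports an exact
coverage theorem for ranking functions and represents the UCB through medians of
ratios with random denominators. It then controls these denominators, imports a
heavy-tailed deviation inequality for the numerators, and derives a bound on the
width of the UCB, which is inserted into the classical UCB argument.

That last step applies fixed-sample statements at the sample size $T_i(t-1)$.
This needs justification, because $T_i(t-1)$ depends on the rewards. A union
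bound over all sample sizes does not supply it: the error probability of round
$t$ would grow from about $1/(t\log^2t)$ to about $1/\log^2t$.

\subsection{Randomized Exploration}

We treat RMM-UCB as a {\em randomized} policy. We split the pulls according to a
threshold, and count how long the optimal arm waits until its index reaches it.
This device comes from the analysis of Thompson sampling by \citet{agrawal}, and
was put in a general form by \citet[Theorem 1]{kveton}. In those works the
threshold lies strictly between two means, and the waiting time requires
distribution-specific estimates. Here we take $\mu_1$ itself as the threshold.
Symmetry alone then bounds the waiting time, while Chebyshev's inequality on each
block handles the suboptimal arms. The representation of the UCB, the random
denominators and both imported results are no longer needed. The only cited
result that we use is \eqref{eq:decomp}.

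\section{Resampled Median-of-Means Confidence Bounds}

In this section we recall the construction of \citet{tamasB} and state two
inequalities for a sample $\CD\doteq(X_1,\dots,X_s)$ of {\em fixed} size. The
assumptions are as follows.

\begin{assumption}\label{ass:sym}
The variables $X_1,\dots,X_s$ are i.i.d.\ and symmetric about $\mu$.
\end{assumption}
\begin{assumption}\label{ass:mom}
For some $a\in(0,1]$ we have $\EE|X_1-\mu|^{1+a}=M<\infty$.
\end{assumption}

\subsection{The One-Sided Test}

For each $k\in[s]$ fix a partition of $[s]$ into $k$ blocks of size at least
$\lfloor s/k\rfloor$. The {\em median-of-means} $\muM(y)$ of $y\in\RR^s$ is the
$\lceil k/2\rceil$th smallest of its $k$ block averages \citep{nemirovsky}. Take
Rademacher signs $\alpha_{h,j}$ and uniform labels $\xi_j\in[0,1]$, independent
of each other and of $\CD$. The {\em reference variables} are
\[
S_0(\theta)\doteq\muM(\CD)-\theta,\qquad
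S_j(\theta)\doteq\muM\big((\alpha_{h,j}(X_h-\theta))_{h\in[s]}\big)
\quad\text{for }j\ge1.
\]
The test with $N$ resamples {\em rejects} $\theta$ if $(S_0(\theta),\xi_0)$ is
lexicographically the smallest of the pairs $(S_j(\theta),\xi_j)$, $0\le j\le N$.
Thus, ties are broken by a uniform random permutation. The upper confidence bound
is\footnote{This is the definition of \citet{tamasB}, with their parameters $r=1$
and $m=N+1$, as in their regret proof. We do not use their closed formula for
$U$. For even $k$, its outer median should be read as the upper median in order
to agree with the definition.}
\[
U\doteq\sup\{\theta:\theta\text{ is not rejected}\}\in[-\infty,\infty].
\]
We need only two properties of $U$. For every $\theta\in\RR$,
\begin{align}
U<\theta\quad&\Longrightarrow\quad\theta\text{ is rejected},\label{eq:low}\\
U\ge\theta\quad&\Longrightarrow\quad S_j(\theta)\le S_0(\theta)
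\text{ for some }j\in[N].\label{eq:high}
\end{align}
The first is immediate. For the second, note that $S_j$ is a median of affine
functions with slopes at least $-1$, so $S_j-S_0$ is continuous and
nondecreasing. If all $N$ differences are positive at $\theta$, then they are
positive on $[\theta-\varepsilon,\infty)$ for some $\varepsilon>0$, and hence
$U<\theta$.

\subsection{Repeated Rejections}

The test rejects the true mean with probability $1/(N+1)$, by the usual
exchangeability argument for sign-perturbed statistics \citep{csaji,tamasB}. The
next lemma extends this to $\ell$ independent runs of the test on the {\em same}
sample.

\begin{lemma}\label{lem:repeat}
Assume A\ref{ass:sym}, and let $f_N$ be the conditional probability, given $\CD$,
that the test with $N$ resamples rejects $\mu$. Then $f_N$ is nonincreasing in
$N$, and for all integers $\ell,N\ge1$,
\[
\EE\big[f_N^{\,\ell}\big]\le\frac1{\ell N+1}.
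\]
\end{lemma}

\subsection{Deviations of the Reference Variables}

The second lemma follows the standard pattern for medians of means, a moment
bound on each block followed by a binomial tail bound \citep{bubeck,lugosi}. We
apply this pattern directly to the reference variables. Both lemmas are proved in
the supplementary material.

\begin{lemma}\label{lem:tail}
Assume A\ref{ass:sym} and A\ref{ass:mom}. Let $\theta\in\RR$, $x>0$,
$0<b\le\lfloor s/k\rfloor$ and $q\in(0,1]$ satisfy
\begin{equation}\label{eq:q}
\frac{M}{b^a x^{1+a}}+\frac{(\theta-\mu)^2}{b\,x^2}\le q.
\end{equation}
Then $\PP(S_1(\theta)\ge x)$ and $\PP(S_1(\theta)\le-x)$ are both at most
$(q(2-q))^{k/2}$.
\end{lemma}

\section{Regret of the RMM-UCB Algorithm}

We now return to the bandit problem, under the assumptions of \citet{tamasB}.

\begin{assumption}\label{ass:bsym}
Each $\nu_i$ is symmetric about $\mu_i$.
\end{assumption}
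\begin{assumption}\label{ass:bmom}
Each arm has an $a_i\in(0,1]$ with $\EE|X_{i,1}-\mu_i|^{1+a_i}=M_i<\infty$.
\end{assumption}

Algorithm \ref{alg} is their policy. Logarithms are natural, and the parameters
are
\[
N_t\doteq\lceil t\log^2t\rceil,\qquad
k(s,t)\doteq\big\lfloor\min\{17\log t,\sqrt s\}\big\rfloor,
\]
so that the significance level of round $t$ is $1/\lceil1+t\log^2t\rceil$. Each
computation of a UCB draws its own signs and labels. We attach an independent
infinite array of these to every pair $(i,t)$. The reference variables of arm $i$
in round $t$ are then defined for every fixed sample size $s$, whether or not
$T_i(t-1)=s$.

\begin{algorithm}[ht]
\caption{RMM-UCB policy \citep{tamasB}}\label{alg}
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,K$ take one reward from every arm.
\STATE In round $t>K$, for each $i\in[K]$, let $U_i(t)$ be the bound $U$ computed
from the $s=T_i(t-1)$ rewards of arm $i$, with $k(s,t)$ blocks and $N_t$
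resamples.
\STATE Pull an arm $I_t$ that maximizes $U_i(t)$, breaking ties by any fixed
rule.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 3.1]{tamasB}}]\label{thm:main}
Assume A\ref{ass:bsym} and A\ref{ass:bmom}, and put
$c_i\doteq4^{(1+a_i)/a_i}\cdot12^{1/(1+a_i)}$. There is an absolute constant $C$
such that, for every $n\ge1$, RMM-UCB satisfies
\begin{equation}\label{eq:main}
R_n\le\sum_{i:\Delta_i>0}\bigg(\max\bigg\{c_i
\bigg(\frac{M_i}{\Delta_i^{1+a_i}}\bigg)^{1/a_i},\,17^2\bigg\}\log^2n+C\bigg)
\Delta_i.
\end{equation}
If all arms have the same parameters $a_i=a$, $c_i=c$ and $M_i=M>0$, then for all
sufficiently large $n$,
\begin{equation}\label{eq:main2}
R_n\le n^{\frac1{1+a}}\big(2Kc\log^3n\big)^{\frac a{1+a}}M^{\frac1{1+a}}.
\end{equation}
\end{theorem}

The proof is in the supplementary material. The condition $M>0$ is implicit in
the original statement, since the initial pulls already incur positive regret.
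The constant $c_i$ is the one in that statement, whereas the original proof works
with the larger factor $12^{1/a_i}$. Our proof needs only
$c_i\ge4^{(1+a_i)/a_i}$. We make no attempt to optimize $C$.

\section{Conclusion}

We derived the regret bounds of RMM-UCB from the behavior of its test at the
single point $\mu_1$. For the optimal arm this point is the true mean, and
exchangeability limits how often it can be rejected. For a well-sampled
suboptimal arm, a block estimate shows that it is rarely accepted. The proof also
gives more than Theorem \ref{thm:main} states: in \eqref{eq:pulls} below, the
moments and gaps multiply only $\log n$, while the coefficient of $\log^2n$ is an
absolute constant.

\newpage
\appendix
\begin{center}{\LARGE\sc Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:repeat}}

Let $Y_j\doteq(S_j(\mu),\xi_j)$, ordered lexicographically, and let
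$V\doteq\PP(Y_1>Y_0\mid\CD,\xi_0)$. Given $(\CD,\xi_0)$, the pairs
$Y_1,Y_2,\dots$ are i.i.d., so $f_N=\EE[V^N\mid\CD]$. This is nonincreasing in
$N$, and Jensen's inequality gives $f_N^{\,\ell}\le f_{\ell N}$.

Now condition only on $(|X_h-\mu|)_{h\in[s]}$. By symmetry, the centered sample
and its sign-perturbed copies all arise by attaching independent random signs to
these absolute values. Hence $Y_0,\dots,Y_{\ell N}$ are conditionally i.i.d. They
are almost surely distinct, so $Y_0$ is the smallest with probability
$\EE[f_{\ell N}]=1/(\ell N+1)$. \qed

\section{Proof of Lemma \ref{lem:tail}}

Put $W_h\doteq X_h-\mu$. For a block $B$ of size $d\ge b$, let
$Z\doteq d^{-1}\sum_{h\in B}\alpha_{h,1}(X_h-\theta)$. The random signs and the
symmetry of $W_h$ remove all cross terms, so
\[
\EE\big[Z^2\,\big|\,(|W_h|)_{h\in B}\big]
=\frac1{d^2}\sum_{h\in B}W_h^2+\frac{(\theta-\mu)^2}{d}.
\]
Apply Chebyshev's inequality conditionally, and cap the resulting bound at $1$.
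Since $\min\{1,\cdot\}$ is subadditive on $[0,\infty)$ and
$\min\{1,y^2\}\le|y|^{1+a}$, we obtain
\begin{align*}
\PP(|Z|\ge x)
&\le\sum_{h\in B}\EE\min\Big\{1,\frac{W_h^2}{(dx)^2}\Big\}
+\frac{(\theta-\mu)^2}{d\,x^2}
\le\frac{M}{d^ax^{1+a}}+\frac{(\theta-\mu)^2}{d\,x^2}\le q.
\end{align*}
As $Z$ is symmetric, $\PP(Z\ge x)\le q/2$. Let $H$ count the blocks whose average
is at least $x$. The blocks are independent, so Markov's inequality with
$\lambda\doteq(2-q)/q\ge1$ yields
\[
\PP(S_1(\theta)\ge x)\le\PP(H\ge k/2)\le\lambda^{-k/2}\,\EE[\lambda^H]
\le\lambda^{-k/2}(2-q)^k=(q(2-q))^{k/2}.
\]
For the other tail, count the blocks whose average is at most $-x$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $n\ge2$ and $i\ge2$. Write $A_i$ for the maximum in \eqref{eq:main}, and put
\[
u_i\doteq\max\{18A_i\log n,\ 256\log^2n\}.
\]
Among the rounds $K<t\le n$, define the counts
\begin{align*}
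L&\doteq\#\{t: U_1(t),\dots,U_K(t)\text{ are all below }\mu_1\},\\
G_i&\doteq\#\{t: I_t=i,\ T_i(t-1)\ge u_i,\ U_i(t)\ge\mu_1\}.
\end{align*}
At most $u_i+1$ pulls of arm $i$, including the first, have $T_i(t-1)<u_i$. Every
other pull is counted by $G_i$ or by $L$, because the pulled arm has the largest
UCB. Lemmas \ref{lem:L} and \ref{lem:G} below therefore give
\begin{equation}\label{eq:pulls}
\EE[T_i(n)]\le u_i+25\log n\,(1+\log n)+C_0+1.
\end{equation}
Recall that $A_i\ge289$. If $\log n\ge20$, the first two terms are at most
$0.9A_i\log^2n$ and $0.1A_i\log^2n$, respectively. For all smaller $n$ we have
$T_i(n)\le e^{20}$. Hence, with $C\doteq\max\{C_0+1,e^{20}\}$,
\[
\EE[T_i(n)]\le A_i\log^2n+C\qquad\text{for all }n\ge1,
\]
and \eqref{eq:main} follows from \eqref{eq:decomp}.

The passage to \eqref{eq:main2} is the usual one \citep{bubeck,tamasB}. Put
$\beta_i\doteq c(M/\Delta_i^{1+a})^{1/a}>0$, and let $n\ge3$ be so large that
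$\beta_i\log n\ge17^2$ and $\beta_i\log^3n\ge C$ for all $i\ge2$. Then
$\EE[T_i(n)]\le2\beta_i\log^3n$, and so
\[
\Delta_i\,\EE[T_i(n)]\le(2c\log^3n)^{\frac a{1+a}}M^{\frac1{1+a}}
\big(\EE[T_i(n)]\big)^{\frac1{1+a}}.
\]
Sum over $i$. Since $\sum_iT_i(n)=n$, concavity bounds the sum of the last
factors by $K^{a/(1+a)}n^{1/(1+a)}$. \qed

\begin{lemma}\label{lem:L}
We have $\EE[L]\le25\log n\,(1+\log n)$.
\end{lemma}

\begin{proof}
Fix integers $s\ge k\ge1$. Call a round $K<t\le n$ a {\em trial} if
\[
T_1(t-1)=s,\qquad k(s,t)=k,\qquad U_i(t)<\mu_1\text{ for all }i\ge2.
\]
The trial {\em fails} if also $U_1(t)<\mu_1$. Let $L_{s,k}$ be the number of
failed trials, so that $L=\sum_{s,k}L_{s,k}$. A trial that does not fail pulls
arm $1$, and is therefore the last trial. Every trial has $t\ge s+2$, because arm
$2$ has already been pulled.

Take $f_N$ from Lemma \ref{lem:repeat}, for the sample $(X_{1,1},\dots,X_{1,s})$
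with $k$ blocks, and set $f\doteq f_{N_{s+2}}$. Condition on $\CX$ and on all
signs and labels except those of arm $1$ in round $t$. These determine whether
$t$ is the $\ell$th trial. If it is, then by \eqref{eq:low} it fails with
conditional probability at most $f_{N_t}\le f$. An $\ell$th trial takes place
only after $\ell-1$ failures, so summing over $t$ gives
\[
\PP(L_{s,k}\ge\ell\mid\CX)\le f\cdot\PP(L_{s,k}\ge\ell-1\mid\CX).
\]
By induction and Lemma \ref{lem:repeat},
$\PP(L_{s,k}\ge\ell)\le\EE[f^\ell]\le1/(\ell N_{s+2})$. Only $k\le17\log n$ and
$\ell\le n$ contribute, whence
\[
\EE[L]\le17\log n\,\sum_{\ell=1}^n\frac1\ell\,\sum_{t\ge3}\frac1{t\log^2t}
\le\frac{17}{\log2}\,\log n\,(1+\log n).
\]
Finally, $17/\log2<25$.
\end{proof}

\begin{lemma}\label{lem:G}
There is an absolute constant $C_0$ such that $\EE[G_i]\le C_0$ for all $i\ge2$.
\end{lemma}

\begin{proof}
We drop the index $i$ from $A_i,M_i,a_i,\Delta_i$ and $u_i$. Fix integers $s,t$
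with $u\le s<t\le n$. Consider the reference variables of arm $i$ in round $t$,
computed from $(X_{i,1},\dots,X_{i,s})$ with $k=k(s,t)$ blocks. The definitions
of $u$ and $A$ give
\[
\Big\lfloor\frac sk\Big\rfloor\ge\frac{18A}{17}-1\ge A,\qquad
k\ge16\log t-1,\qquad \frac M{A^a}\le\Big(\frac\Delta4\Big)^{1+a}.
\]
Thus, with $b=A$, condition \eqref{eq:q} holds for
\[
(\theta,x,q)=\big(\mu_i,\tfrac25\Delta,\tfrac58\big)\qquad\text{and}\qquad
(\theta,x,q)=\big(\mu_1,\tfrac35\Delta,\tfrac37\big).
\]
Indeed, its left side is at most $\frac58$ in the first case, and at most
$\frac5{12}+\frac{25}{9\cdot289}<\frac37$ in the second. By symmetry,
$S_0(\mu_1)+\Delta=S_0(\mu_i)$ has the same law as $S_1(\mu_i)$. Lemma
\ref{lem:tail} therefore yields
\begin{align}
\PP\big(S_0(\mu_1)\ge-\tfrac35\Delta\big)
&\le(55/64)^{k/2}\le e^{-0.07k},\label{eq:data}\\
\PP\big(S_j(\mu_1)\le-\tfrac35\Delta\big)
&\le(33/49)^{k/2}\le e^{-0.19k}\qquad\text{for }j\in[N_t].\label{eq:resample}
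\end{align}

By \eqref{eq:high}, in every round counted by $G_i$ one of these events occurs
with $s=T_i(t-1)$. The event in \eqref{eq:data} depends on $t$ only through $k$,
and arm $i$ is pulled at most once at each sample size $s$. So this event needs
to be counted only once for each pair $(s,k)$, where $k\ge16\log s-1$. For
\eqref{eq:resample}, we take in each round a union bound over $s<t$ and
$j\in[N_t]$. Altogether,
\[
\EE[G_i]\le\sum_{s\ge1}\ \sum_{k\ge16\log s-1}e^{-0.07k}
+\sum_{t\ge3}t\,N_t\,e^{-0.19(16\log t-1)}\doteq C_0.
\]
The terms of the two outer series are $O(s^{-1.12})$ and $O(t^{-1.04}\log^2t)$,
so $C_0$ is finite.
\end{proof}

\end{document}
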